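\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\J}{\mathbb J}
\newcommand{\LL}{\mathbb L}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ep}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\mat}[1]{\left[\begin{matrix}#1\end{matrix}\right]}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eop}{$\blacksquare$\medskip}

\begin{document}

\title{\sc Structured backward errors of whole spectra of complex symmetric matrices and matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.} Given a complex symmetric matrix polynomial $P$ and an arbitrary perturbation $E$ with $\|E\|\le\|P\|$, we show that there is a complex symmetric $F$ such that $\det(P+F)=\det(P+E)$ and $\|F\|\le C\sqrt{\|P\|\,\|E\|}$. The constant depends only on the size and the degree. Thus a single structured perturbation accounts for all the perturbed eigenvalues, however ill conditioned they are. For $n$-by-$n$ complex symmetric matrices and small relative errors $\delta$, we obtain the explicit relative bound $700\,n^{3/2}\sqrt{\delta\log(1/\delta)}$. We also show that $1/2$ is the largest exponent valid for all sizes, and that no uniform linear bound holds for matrices of size $n\ge6$. We apply these results to eigensolvers, matrix nearness problems and structured pseudospectra.}

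\medskip\noindent{\bf Keywords.} Complex symmetric matrices, Jordan algebras, matrix polynomials, structured backward errors, strong stability, pseudospectra.

\medskip\noindent{\bf AMS subject classification:} 65F15, 15A18, 15A22, 65G50.

\section{Introduction}
Consider a damped vibrating system
$$A_2\ddot x+A_1\dot x+A_0x=0,\qquad A_i=A_i^T\in\C^{n\times n}.$$
Its frequencies and decay rates are given by the eigenvalues of $P(\lam):=\lam^2A_2+\lam A_1+A_0$, that is, by the zeros of $\det P(\lam)$. A backward stable general purpose eigensolver returns the exact spectrum of some $P+E$ with $E$ small. As $E$ need not be symmetric, $P+E$ need not describe a system of the same kind. One would like to know that the computed spectrum also belongs to a nearby {\em symmetric} system, which is the requirement of strong stability~\cite{bunch}. We therefore pose the following problem.

\medskip\noindent{\sc Problem~1.} {\bf (Whole spectrum problem)} Let $P$ be a complex symmetric matrix polynomial and let $E$ be an arbitrary perturbation of its coefficients.
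\begin{itemize}
\item {\bf Existence:} Is there a small symmetric $F$ with $\det(P+F)=\det(P+E)$?
\item {\bf Size:} How large must $\|F\|$ be, in terms of $\|P\|$ and $\|E\|$ alone?
\end{itemize}

The same question arises for matrices. Let $\J\subset\C^{n\times n}$ be the Jordan algebra of a bilinear form $y^TMx$, where $M$ is symmetric and unitary. Examples are the complex symmetric, pseudosymmetric and persymmetric matrices. Among the Jordan and Lie algebras studied in~\cite{AA,MMT}, these are the ones in which every spectrum occurs, so that the output of an unstructured solver is always admissible.

\medskip\noindent{\sc Problem~2.} {\bf (Joint backward error)} For $A\in\J$ and $\blam=(\lam_1,\ldots,\lam_p)\in\C^p$ with $p\le n$, set
$$\eta^\J(\blam,A):=\min\Big\{\|F\|_F: F\in\J \mbox{ and } \prod_{i=1}^p(\lam-\lam_i)\mbox{ divides }\det(\lam I-A-F)\Big\},$$
and define $\eta(\blam,A)$ in the same way with $F\in\C^{n\times n}$. Bound $\eta^\J$ in terms of $\eta$ and $\|A\|_2$.

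\medskip
For one eigenvalue the two backward errors are equal. This is the equality of structured and unstructured pseudospectra, due to Graillat~\cite{graillat} and Rump~\cite{rump} for symmetric matrices and proved for $\J$ by Adhikari and Alam~\cite[Theorem~4.4]{AA}; see also~\cite{karow}. Single eigenpairs of symmetric matrix polynomials are treated in~\cite{AApoly,AM}, and first order effects on simple eigenvalues in~\cite{KKT}. In these results the perturbation changes from one eigenvalue to the next.

Several eigenvalues can be handled together when their eigenvectors are prescribed as well, by solving a structured mapping problem~\cite{AA,GR,tisseur}. However, by~\cite[Theorem~3.1]{AA}, a symmetric matrix mapping $X$ to $XD$ exists only if $X^TXD$ is symmetric. For $D$ diagonal with distinct entries this forces $X^TX$ to be diagonal, which the eigenvectors of $A+E$ generally fail to satisfy. The global analysis of Dopico, P\'erez and Van Dooren~\cite{DPV} covers the whole spectrum, but it starts from a perturbation of a linearization that is already structured. We know of no earlier bound for either problem whose exponent is independent of the size and whose constant is independent of conditioning.

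We prove three results. First, for $\|E\|\le\|P\|$, {\sc Problem~1} always has a solution with $\|F\|\le C\sqrt{\|P\|\|E\|}$, where $C$ depends only on the size and the degree (Theorem~\ref{main}). No assumption is made on the eigenvalues, the leading coefficient or the distance to singularity. Second, for matrices and small perturbations the constant can be taken to be $700\,n^{3/2}$, at the price of a logarithmic factor (Theorem~\ref{explicit}). Third, for matrices of size $n=6,10,14,\ldots$ no exponent larger than $1/2+1/n$ is possible (Theorem~\ref{sharp}). So the equality known for one eigenvalue fails for the whole spectrum by an unbounded factor. The upper bounds are existence statements about eigenvalues and their algebraic multiplicities. They do not preserve eigenvectors or Jordan structure, and $F$ may be complex even for real data.

The idea is to move on the set of polynomials or matrices with the prescribed spectrum until the skew-symmetric part disappears. A dimension count shows that this can be done cheaply at any point where a certain symplectic form is not too large, and we then find enough such points. The forms we use are classical. For matrices it is the Kirillov--Kostant--Souriau form. For polynomials it is written in separated variables of the kind found in~\cite{AH,KW,sklyanin}. We prove the identities that we need.

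\medskip\noindent{\bf Notation.} We write $X_\pm:=(X\pm X^T)/2$ and $[X,Y]:=XY-YX$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Symmetric always means $X^T=X$. We assume $n\ge2$, the scalar case being trivial.

\section{Complex symmetric structures}
Let $M$ be symmetric and unitary, and put $A^\star:=M^{-1}A^TM$. The associated Jordan and Lie algebras are
$$\J:=\{A\in\C^{n\times n}:A^\star=A\},\qquad \LL:=\{A\in\C^{n\times n}:A^\star=-A\}.$$
Takagi's factorization gives $M=W^TW$ with $W$ unitary, and then
\begin{equation}\label{proto}
A\in\J\iff WAW^{-1}\mbox{ is symmetric}.
\end{equation}
Unitary similarity preserves spectra and both norms. Hence in each proof about $\J$ we are free to choose $M$.

Let $\PP_k$, $k\ge1$, be the space of $n$-by-$n$ matrix polynomials $P(\lam)=\sum_{i=0}^k\lam^iP_i$, with the Bombieri--Weyl norm
$$\|P\|^2:=\sum_{i=0}^k\binom ki^{-1}\|P_i\|_F^2.$$
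Another norm would only change constants. This one is invariant under the rotations of the Riemann sphere, which act by
\begin{equation}\label{rot}
P(\lam)\mapsto(\bar\alpha-\bar\gamma\lam)^k\,P\Big(\frac{\alpha\lam+\gamma}{\bar\alpha-\bar\gamma\lam}\Big),\qquad|\alpha|^2+|\gamma|^2=1.
\end{equation}

Both upper bounds rest on the next lemma. In the applications $V_+$ and $V_-$ consist of symmetric and skew-symmetric perturbations, and $T$ consists of directions that preserve the spectrum.

\begin{lemma}[Dimension count]\label{count}
Let $V=V_+\oplus V_-$ be an orthogonal decomposition of a finite dimensional complex Hilbert space with norm $|\cdot|$, and let $\dim V_-=m\ge1$. Let $T\subset V$ be a subspace of dimension $2m$ carrying a bilinear form $\omega$ with $|\omega(u,v)|\le\Omega|u||v|$. Suppose that for each linear functional $\phi$ on $V$ vanishing on $V_-$ there is $h_\phi\in T$, depending linearly on $\phi$, such that
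$$\omega(h_\phi,u)=\phi(u)\quad(u\in T)\qquad\mbox{and}\qquad|(h_\phi)_+|\le\beta|\phi|.$$
Then $\dist(K,T)\le\sqrt{\beta\Omega}\,|K|$ for every $K\in V_-$.
\end{lemma}

\pf Let $\sigma$ be the $(m+1)$-st largest of the $2m$ singular values of the projection $T\to V_+$. We claim that $\sigma^2\le\beta\Omega$, and may suppose that $\sigma>0$. There is then an $(m+1)$-dimensional space $\mathcal W$ of functionals $\phi$ vanishing on $V_-$ whose restrictions to $T$ have norm at least $\sigma|\phi|$. Let $r_\phi\in T$ be the Riesz representative of this restriction. The sets $\{h_\phi:\phi\in\mathcal W\}$ and $\{r_\phi:\phi\in\mathcal W\}$ are subspaces of $T$ of dimension $m+1$. So they share a nonzero vector $u=h_\phi=r_\psi$. We have $\sigma|\phi|\le\Omega|u|$ and $\sigma|\psi|\le|u|$, whence
$$|u|^2=\psi(u)=\psi(u_+)\le\beta|\phi||\psi|\le\beta\Omega|u|^2/\sigma^2.$$
This proves the claim.

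If $\sigma=1$ the conclusion is now trivial. Otherwise $T$ has an $m$-dimensional subspace on which $|v_+|\le\sigma|v|$, and $v\mapsto v_-$ maps this subspace bijectively onto $V_-$. If $0\neq K=v_-$, the distance from $K$ to the line $\C v$ is $|K||v_+|/|v|\le\sigma|K|$. \eop

We also need three standard facts. For (a) and (b) see~\cite{chirka,federer}; part (b) is the first variation formula together with the minimality of complex submanifolds. Part (c) follows from the Cauchy--Crofton formula, see~\cite[Chapter~5]{YC}.

\begin{theorem}\label{facts}
In {\rm(a)} and {\rm(b)}, let $Z$ be a closed complex submanifold of pure dimension $\nu$ in a finite dimensional complex Hilbert space, with the induced volume.
\begin{itemize}
\item[{\rm(a)}] A ball of radius $r$ centred on $Z$ meets $Z$ in volume at least $\pi^\nu r^{2\nu}/\nu!$.
\item[{\rm(b)}] Let $\Pi_x$ be the orthogonal projection onto $T_xZ$. Then $\int_Z d\chi_x(\Pi_xe)=0$ for every fixed vector $e$ and every smooth compactly supported real function $\chi$.
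\item[{\rm(c)}] In a semialgebraic family of subsets of a Euclidean unit ball, the members of real dimension at most $d$ have uniformly bounded $d$-dimensional Hausdorff measure.
\end{itemize}
\end{theorem}

\section{Solution of the whole spectrum problem}
We state the three results and then prove them in turn.

\begin{theorem}[Existence]\label{main}
For all $n$ and $k$ there is a constant $C_{n,k}$ with the following property. If $P\in\PP_k$ is symmetric and $E\in\PP_k$ satisfies $\|E\|\le\|P\|$, then there is a symmetric $F\in\PP_k$ such that
$$\det(P+F)=\det(P+E)\qquad\mbox{and}\qquad\|F\|\le C_{n,k}\sqrt{\|P\|\,\|E\|}.$$
\end{theorem}

The determinants agree as polynomials. So if $P+E$ is regular, then $P+F$ has the same finite and infinite eigenvalues, with the same algebraic multiplicities. We call two matrices {\em isospectral} if they have the same characteristic polynomial.

\begin{theorem}[Explicit bound]\label{explicit}
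Let $0<\delta\le1/e$ be such that
$$\theta:=700\,n^{3/2}\sqrt{\delta\log(1/\delta)}\le1.$$
If $A\in\J$ and $E\in\C^{n\times n}$ satisfy $\|E\|_F\le\delta\|A\|_2$, then there is $F\in\J$ with $\|F\|_F\le\theta\|A\|_2$ such that $A+F$ and $A+E$ are isospectral.
\end{theorem}

\begin{theorem}[Sharpness]\label{sharp}
Let $j\ge1$ and $k=2j+1$. The following hold for all sufficiently small $\delta>0$, with constants $c,C>0$ independent of $\delta$.
\begin{itemize}
\item[{\rm(a)}] There are monic symmetric $2$-by-$2$ polynomials $P_\delta\to\lam^kI$ and constant matrices $K_\delta$ with $\|K_\delta\|\le C\delta^{2j+1}$ such that every symmetric $S\in\PP_k$ whose determinant is a nonzero constant multiple of $\det(P_\delta+K_\delta)$ satisfies $\|S-P_\delta\|\ge c\,\delta^{j+1}$.
\item[{\rm(b)}] If $n\ge4j+2$, there are $A_\delta\in\J$ with $\|A_\delta\|_2\to1$ and $E_\delta$ with $\|E_\delta\|_F\le C\delta^{2j+1}$ such that every $F\in\J$ for which $A_\delta+F$ and $A_\delta+E_\delta$ are isospectral satisfies $\|F\|_F\ge c\,\delta^{j+1}$.
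\end{itemize}
\end{theorem}

\subsection{Matrix polynomials}
In this subsection $c$ and $C$ denote positive constants depending only on $n$ and $k$, and $m:=kn(n-1)/2$.

Let $P^{[j]}$ be the leading $j$-by-$j$ block of $P\in\PP_k$, and put $\Delta_j:=\det P^{[j]}$ and $\Delta_0:=1$. Let $\mathcal U$ be the set of $P$ for which each $\Delta_j$ has $jk$ distinct finite roots and consecutive $\Delta_j$ are coprime. This set is Zariski open. It is nonempty because, by strict interlacing, it contains $\lam^kI-H$ for any positive definite irreducible real tridiagonal $H$.

The map $\det$ sends $\PP_k$ onto the scalar polynomials of degree at most $kn$, as diagonal polynomials show. Hence every $p$ outside a proper algebraic subset has two properties: $p$ is a regular value of $\det$, and the closed complex manifold
$$Z_p:=\{P\in\PP_k:\det P=p\}$$
meets the complement of $\mathcal U$ in a set of lower dimension. We call such $p$ {\em generic}.

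Let $P\in\mathcal U$ and let $\mu$ be a root of $\Delta_j$, where $1\le j<n$. The Schur complement of $P^{[j-1]}$ in $P^{[j+1]}$,
$$\Sigma(\lam)=\mat{a(\lam)&b(\lam)\\c(\lam)&d(\lam)},$$
is holomorphic and invertible at $\mu$, and $a=\Delta_j/\Delta_{j-1}$ has a simple zero there. So $z:=b(\mu)/c(\mu)$ is finite and nonzero. This gives $m$ pairs $(\mu_\alpha,z_\alpha)$, which are locally holomorphic functions of $P$. Define
$$\omega:=\frac12\sum_{\alpha=1}^md\mu_\alpha\wedge d\log z_\alpha,\qquad T^\circ_P:=\{u\in\PP_k:\deg u<k,\ \tr(P^{-1}u)\equiv0\}.$$

\begin{lemma}\label{ham}
Let $P\in\mathcal U$, $S\in\C^{n\times n}$ and $s\in\C$. Then
$$h(\lam):=\frac{P(\lam)SP(s)-P(s)SP(\lam)}{\lam-s}$$
belongs to $T_P^\circ$, and $\omega(h,u)=\tr(Su(s))$ for all $u\in T^\circ_P$.
\end{lemma}

\pf Clearly $\deg h<k$ and $\tr(P^{-1}h)\equiv0$. By continuity we may assume that $\det P(s)\ne0$. Let $R_j(\lam)$ be $(P^{[j]})^{-1}$ bordered by zeros to size $n$, so that $R_0=0$ and $R_n=P^{-1}$. The expression
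$$\langle R,R'\rangle:=\tr(RuR'h-RhR'u)$$
is antisymmetric in $R$ and $R'$. The rational function $\sum_{j=1}^{n-1}\langle R_{j+1},R_j\rangle$ is $O(\lam^{-2})$ at infinity, so its residues add up to zero. Each summand has only simple poles, and we group the residues according to the factor $R_j$ that is singular.

Let $\mu$ be a root of $\Delta_j$ with $j<n$. Its contribution is the residue of $\langle R_{j+1}-R_{j-1},R_j\rangle$. Write $P^{[j+1]}=\mat{P^{[j-1]}&U\\V&W}$ and put
$$X:=\mat{-(P^{[j-1]})^{-1}U\\I_2\\0},\qquad Y:=\mat{-V(P^{[j-1]})^{-1}&I_2&0}.$$
Then $R_{j+1}-R_{j-1}=X\Sigma^{-1}Y$ and $R_j-R_{j-1}=a^{-1}Xe_1e_1^TY$. Denote derivatives with respect to $P$ in the direction $u$ by a subscript, so that $\Sigma_u=YuX$. Since $\Sigma(\mu)^{-1}=\mat{*&1/c\\1/b&0}$, the contribution equals
$$\frac{e_1^T(\Sigma_h\Sigma^{-1}\Sigma_u-\Sigma_u\Sigma^{-1}\Sigma_h)e_1}{a'}
=\frac{a_u}{a'}\Big(\frac{b_h}b-\frac{c_h}c\Big)-\frac{a_h}{a'}\Big(\frac{b_u}b-\frac{c_u}c\Big),$$
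evaluated at $\mu$. Now $d\mu(u)=-a_u/a'$, and $d\log z(u)$ differs from $b_u/b-c_u/c$ by a fixed multiple of $d\mu(u)$. So the contribution is $(d\mu\wedge d\log z)(h,u)$. These roots contribute $2\omega(h,u)$ in total.

Next let $\xi$ be a root of $\Delta_n$, and let $xy^T$ be the residue of $P^{-1}$ there. At $\xi$ we have $Px=0$, $y^TP=0$, $y^Tux=0$ and $PR_{n-1}P=P$. Hence the columns of $R_{n-1}P-I$ are multiples of $x$, and the rows of $PR_{n-1}-I$ are multiples of $y^T$. The contribution of $\xi$ is therefore
$$y^T(uR_{n-1}h-hR_{n-1}u)x=\frac{y^T\big(u(\xi)SP(s)+P(s)Su(\xi)\big)x}{\xi-s}.$$
This is the residue at $\xi$ of
$$\frac{\tr\big(P(\lam)^{-1}(u(\lam)SP(s)+P(s)Su(\lam))\big)}{\lam-s}.$$
The last function is $O(\lam^{-2})$ at infinity and has residue $2\tr(Su(s))$ at $s$. So the roots of $\Delta_n$ contribute $-2\tr(Su(s))$ in total, and the identity follows. \eop

Fix a generic $p$ and a Hilbert norm $|\cdot|$ on $\PP_k$. For $P\in Z_p\cap\mathcal U$ set
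$$G(P):=\sum_{\alpha=1}^m\Big(\frac{|d\mu_\alpha|}{1+|\mu_\alpha|^2}+|d\log z_\alpha|\Big),$$
where the differentials are measured as functionals on $(T_PZ_p,|\cdot|)$. It is essential that the constant in the next lemma depends neither on $p$ nor on the norm.

\begin{lemma}\label{avg}
For every $|\cdot|$-ball $\mathcal B$ of radius one, $\int_{Z_p\cap\mathcal B}G\le C$, the volume being that induced by $|\cdot|$.
\end{lemma}

\pf Choose affine coordinates in which $\mathcal B$ is the Euclidean unit ball. Label the roots of each $\Delta_j$ lexicographically. Let $f$ be the real or imaginary part of $z_\alpha/|z_\alpha|$, or one of the three coordinates of $\mu_\alpha$ on the unit sphere. Then $f$ is a semialgebraic function on $Z_p\cap\mathcal U\cap\mathcal B$ with values in $[-1,1]$. Outside a set of lower dimension the labelled $\mu_\alpha$ and $z_\alpha$ are holomorphic and $f$ is smooth.

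The level sets of $f$ belong to one semialgebraic family, whose parameters are $p$, the affine coordinates and the level. For fixed $f$, all but finitely many level sets have real codimension at least one in $Z_p$. The coarea formula and Theorem~\ref{facts}(c) give $\int|\nabla f|\le C$. Finally, $|d\log z_\alpha|=|\nabla\arg z_\alpha|$ by the Cauchy--Riemann equations. So $G$ is at most a constant times the sum of the functions $|\nabla f|$. \eop

We now choose the norm. For $0<\ep\le\rho\le1$ put
\begin{equation}\label{aniso}
|v|^2:=\rho^{-2}\|v_+\|^2+\ep^{-2}\|v_-\|^2.
\end{equation}

\begin{lemma}\label{slope}
Let $P\in Z_p\cap\mathcal U$ satisfy $\|P\|\le3$ and $\|P_-\|\le2\ep$. Then, in the norm {\rm(\ref{aniso})}, every skew-symmetric $K\in\PP_k$ satisfies
$$\dist(K,T_PZ_p)\le C\,G(P)\,\frac{\sqrt\ep}{\rho}\,|K|.$$
\end{lemma}

\pf By comparing areas, we find two antipodal points of the Riemann sphere that have distance at least $c$ from every $\mu_\alpha$ and are not roots of $p$. The rotations (\ref{rot}) commute with transposition and preserve both norms. They rotate the $\mu_\alpha$ and leave the $z_\alpha$ and $G$ unchanged. So we may assume that the two points are $0$ and $\infty$. Then $P$ still lies in $\mathcal U$, the map $\det$ is still a submersion at $P$, and $|\mu_\alpha|\le C$.

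We apply Lemma~\ref{count} with $V$ the polynomials of degree less than $k$ and $T=T_P^\circ\subset T_PZ_p$. Here $\dim V_-=m$, and we can take $\Omega=C\,G(P)^2$.

To find $\dim T$, let $q$ be a scalar polynomial of degree less than $kn$. There is $v\in\PP_k$ with $p\tr(P^{-1}v)=q$. Leading coefficients give $\tr(P_k^{-1}v_k)=0$, so $v-PP_k^{-1}v_k\in V$ solves the same equation. Thus $\dim T=kn^2-kn=2m$.

Let $s_1,\ldots,s_k$ be the $k$-th roots of unity. A functional on $V$ vanishing on $V_-$ has a unique representation
$$\phi(u)=\sum_{l=1}^k\tr(S_lu(s_l)),\qquad S_l=S_l^T,\qquad\|S_l\|_F\le C|\phi|/\rho.$$
Let $h_\phi$ be the sum of the vectors of Lemma~\ref{ham} for the pairs $(S_l,s_l)$. For fixed $S_l$ this is a quadratic expression in $P$, and it is skew-symmetric when $P$ is symmetric. Therefore $\|(h_\phi)_+\|\le C\|P\|\|P_-\||\phi|/\rho$, and we can take $\beta=C\ep/\rho^2$.

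This proves the assertion when $\deg K<k$. Interchanging $0$ and $\infty$ proves it when $K(0)=0$. A general $K$ is the orthogonal sum of $K-\lam^kK_k$ and $\lam^kK_k$. \eop

\begin{lemma}[Halving]\label{half}
There is $\Gamma=\Gamma(n,k)\ge1$ with the following property. Let $p$ be generic, and let $Q\in Z_p$ satisfy $\|Q\|\le2$ and $\|Q_-\|\le\ep$, where $0<\ep\le\Gamma^{-2}$. Then there is $Q'\in Z_p$ with $\|Q'_-\|\le\ep/2$ and $\|Q'_+-Q_+\|\le\Gamma\sqrt\ep/2$.
\end{lemma}

\pf Use the norm (\ref{aniso}) with $\rho:=\Gamma\sqrt\ep$, and put $K:=Q_-$, so that $|K|\le1$. Let $\chi\ge0$ be a fixed smooth function of $|v|$ that equals one for $|v|\le1/4$ and vanishes for $|v|\ge1/2$. Consider
$$w(t):=\int_{Z_p}\chi(P-Q+tK),\qquad0\le t\le1.$$
Theorem~\ref{facts}(a) gives $w(0)\ge c$, and Theorem~\ref{facts}(b) gives
$$w'(t)=\int_{Z_p}d\chi(K)=\int_{Z_p}d\chi(K-\Pi_PK).$$
On the support of the integrand we have $\|P\|\le3$ and $\|P_-\|\le2\ep$. Lemmas~\ref{slope} and~\ref{avg} now yield $|w'(t)|\le C/\Gamma$, with $C$ independent of $\Gamma$. So $w(1)>0$ if $\Gamma$ is large enough. Hence some $Q'\in Z_p$ satisfies $|Q'-Q_+|\le1/2$, which gives both estimates. \eop

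\noindent{\bf Proof of Theorem~\ref{main}:} We may assume that $\|P\|=1$ and $\ep:=\|E\|>0$.

Suppose first that $\ep\le(4\Gamma)^{-2}$. The perturbations for which $\det(P+E)$ is generic are dense in the ball $\|E\|\le\ep$. By compactness it suffices to treat these, with a bound that depends only on $\ep$, $n$ and $k$. Start from $Q^{(0)}:=P+E$ and apply Lemma~\ref{half} repeatedly. This gives polynomials $Q^{(i)}$ with the same determinant and
$$\|Q^{(i)}_-\|\le2^{-i}\ep,\qquad\|Q^{(i+1)}_+-Q^{(i)}_+\|\le\tfrac12\Gamma\sqrt{2^{-i}\ep}.$$
The lemma remains applicable because $\|Q^{(i)}-P\|\le2\ep+2\Gamma\sqrt\ep\le4\Gamma\sqrt\ep\le1$. The sequence converges to a symmetric polynomial $P+F$ with $\|F\|\le4\Gamma\sqrt\ep$.

Now suppose that $(4\Gamma)^{-2}<\ep\le1$. Write $\det(P+E)$ as a product of $n$ scalar polynomials $f_i$ of degree at most $k$ and of equal norm. By homogeneity and compactness, $\prod\|f_i\|\le C\|\prod f_i\|\le C$. So $F:=\mathrm{diag}(f_1,\ldots,f_n)-P$ has norm bounded by a constant, which suffices. \eop

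\subsection{Matrices}
The volume estimates above give poor control of the dependence on $n$. For matrices we replace them by a maximum principle. By (\ref{proto}) we take $M=I$.

Fix distinct numbers $\lam_1,\ldots,\lam_n$ and let $\mathcal O$ be the set of matrices with these eigenvalues. It is a closed complex manifold with tangent spaces $T_B=\{[X,B]:X\in\C^{n\times n}\}$ of dimension $n(n-1)$. For $v=[X,B]$ and $v'=[X',B]$ put
$$\omega(v,v'):=\tr(B[X,X'])=\tr(Xv')=-\tr(X'v).$$
The last two expressions show that $\omega$ is well defined. Define
$$q_j(B):=\prod_{i>j}(B-\lam_iI),\qquad g(B):=\prod_{j=1}^{n-1}\|\wedge^jq_j(B)\|_F^2,\qquad D:=\sum_{j=1}^{n-1}j(n-j)\le\frac{n^3}6,$$
where $\wedge^j$ denotes the $j$-th compound matrix. By a Schur basis for $B\in\mathcal O$ we mean an orthonormal basis in which $B$ is upper triangular with diagonal $\lam_1,\ldots,\lam_n$.

\begin{lemma}\label{pot}
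Let $B\in\mathcal O$ with $\|B\|_2\le1/2$. Let $v=[X,B]$ and $v'=[X',B]$, and let $L$ and $L'$ be the strictly lower triangular parts of $X$ and $X'$ in a Schur basis for $B$.
\begin{itemize}
\item[{\rm(a)}] $0<g(B)\le1$.
\item[{\rm(b)}] For each $r>0$ there is $B'\in\mathcal O$ with $\|B'-B\|_F\le r\sqrt n$ and $g(B')\ge r^{2D}$.
\item[{\rm(c)}] $\partial_t\partial_{\bar t}\log g(e^{tX}Be^{-tX})\ge\|L\|_F^2$ at $t=0$.
\item[{\rm(d)}] $|\omega(v,v')|\le\|L\|_F\|v'\|_F+\|L'\|_F\|v\|_F+\|L\|_F\|L'\|_F$.
\end{itemize}
\end{lemma}

\pf We work in the Schur basis. The matrix $q_j(B)$ has range $\mathrm{span}(e_1,\ldots,e_j)$ and spectral norm at most one. So $\wedge^jq_j(B)=x_jy_j^T$ with $x_j=e_1\wedge\cdots\wedge e_j$ and $0<\|y_j\|_2\le1$. This gives (a).

Let $N$ be the upper shift matrix. Then $B+tN\in\mathcal O$, and $\wedge^jq_j(B+tN)$ is a polynomial in $t$ of degree $j(n-j)$ whose leading coefficient $\wedge^jN^{n-j}$ has Frobenius norm one. The tensor product of these polynomials has degree $D$ and a leading coefficient of norm one. Cauchy's estimate on the circle $|t|=r$ gives (b).

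Along the curve in (c), the logarithm of the $j$-th factor of $g$ is
$$\log\|(\wedge^je^{tX})x_j\|_2^2+\log\|(\wedge^je^{-tX})^Ty_j\|_2^2.$$
The second term is subharmonic. Applying $\partial_t\partial_{\bar t}$ to the first at $t=0$ gives $\sum_{a>j\ge b}|X_{ab}|^2$. Summing over $j$ gives (c).

Finally, $[X-L,X'-L']$ is strictly upper triangular, so $\tr(B[X-L,X'-L'])=0$. Expanding, we obtain $\omega(v,v')=\tr(Lv')-\tr(L'v)-\tr(L[L',B])$, and (d) follows. \eop

\begin{lemma}[Halving for matrices]\label{halfm}
Let $0<\ep\le1$, $\ell:=\log(160\sqrt n/\ep)$ and $\rho:=10\,n^{3/2}\sqrt{\ell\ep}$. Suppose that $\rho\le1/20$ and that $Q\in\mathcal O$ satisfies $\|Q_+\|_2\le1/4$ and $\|Q_-\|_F\le\ep$. Then there is $B\in\mathcal O$ with $\|B_-\|_F\le\ep/2$ and $\|B_+-Q_+\|_F\le\sqrt{17}\,\rho$.
\end{lemma}

\pf Put $\tau:=\ep/4\le\rho$ and $|v|^2:=\rho^{-2}\|v_+\|_F^2+\tau^{-2}\|v_-\|_F^2$, with inner product $\langle\cdot,\cdot\rangle$. Let $\Psi:=g^{1/(2D\ell)}$, and let $B$ maximize
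$$\Psi(B)-|B-Q_+|^2$$
on the compact set $\{B\in\mathcal O:|B-Q_+|\le5\}$. On this set $\|B\|_2\le1/2$, so $0<\Psi\le1$. Comparison with $Q$ gives $|B-Q_+|^2\le17$. In particular the maximum is interior, and the bound on $B_+-Q_+$ holds.

Apply Lemma~\ref{pot}(b) with $r=e^{-\ell}=\tau/(40\sqrt n)$. It gives $B'$ with $|B'-B|\le1/40$ and $\Psi(B')\ge1/e$. Comparison with $B'$ shows that
$$\Psi(B)\ge\frac1e-\frac{2\sqrt{17}}{40}-\frac1{1600}>0.16.$$
Along the curve $e^{tX}Be^{-tX}$, whose velocity is $v=[X,B]$, the conditions for a maximum give
$$\partial_t\Psi=\langle v,B-Q_+\rangle,\qquad\frac{|\partial_t\Psi|^2}\Psi+\frac\Psi{2D\ell}\,\partial_t\partial_{\bar t}\log g\le|v|^2.$$
By Lemma~\ref{pot}(c) it follows that, for all $v\in T_B$,
\begin{equation}\label{opt}
|\langle v,B-Q_+\rangle|\le|v|\qquad\mbox{and}\qquad\|L\|_F^2\le12.5\,D\ell\,|v|^2.
\end{equation}

We apply Lemma~\ref{count} with $V=\C^{n\times n}$ and $T=T_B$. Since $\|v\|_F\le\rho|v|$, Lemma~\ref{pot}(d) and (\ref{opt}) allow $\Omega=13D\ell$. A functional vanishing on $V_-$ has the form $\phi(u)=\tr(Su)$ with $S$ symmetric, and $|\phi|=\rho\|S\|_F$. Take $h_\phi:=[S,B]$. Then $(h_\phi)_+=[S,B_-]$ and $\|B_-\|_F\le\sqrt{17}\,\tau$, so we can take $\beta=2.1\,\ep/\rho^2$. Thus $\sqrt{\beta\Omega}<0.22$.

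Let $v$ be the orthogonal projection of $B_-$ onto $T_B$. Then $|v|\le|B_-|$ and $|B_--v|\le0.22\,|B_-|$. The first inequality in (\ref{opt}) gives
$$|B_-|^2=\langle B_-,B-Q_+\rangle\le|v|+\sqrt{17}\,|B_--v|\le2|B_-|.$$
Hence $\|B_-\|_F\le2\tau=\ep/2$. \eop

\noindent{\bf Proof of Theorem~\ref{explicit}:} The case $A=0$ is trivial, so we scale to $\|A\|_2=1/8$. By density and compactness we may assume that $A+E$ has distinct eigenvalues. Put $\ep_i:=2^{-i}\delta/8$, and let $\ell_i$ and $\rho_i$ be the corresponding numbers in Lemma~\ref{halfm}. The hypothesis $\theta\le1$ gives $1280\sqrt n\le1/\delta$, so $7\le\ell_0\le2\log(1/\delta)$. Consequently
$$\rho_{i+1}\le\tfrac34\rho_i,\qquad\ep_0\le\tfrac12\rho_0,\qquad17\rho_0\le\theta/8\le1/8.$$
Start from $B^{(0)}:=A+E$ and apply Lemma~\ref{halfm} repeatedly. We obtain isospectral matrices with $\|B^{(i)}_-\|_F\le\ep_i$ and
$$\|B^{(i)}_+-A\|_F\le\ep_0+4\sqrt{17}\,\rho_0\le17\rho_0\le\theta/8.$$
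This bound keeps $\|B^{(i)}_+\|_2\le1/4$, so the lemma remains applicable. The steps are summable, and the limit is the required symmetric matrix $A+F$. \eop

\subsection{Lower bounds}
\noindent{\bf Proof of Theorem~\ref{sharp}(a):} On symmetric $2$-by-$2$ matrices let $X\cdot Y$ be the nondegenerate symmetric bilinear form with $X\cdot X=\det X$. We claim that, for a generic symmetric polynomial $V$ of degree $k=2j+1$, no nonzero symmetric polynomial $\Xi$ of degree less than $j$ satisfies either of the following:
\begin{itemize}
\item[(i)] $\Xi\cdot\Xi=0$ and $\deg(V\cdot\Xi)\le2j-2$;
\item[(ii)] $2V\cdot\Xi+\Xi\cdot\Xi=1$.
\end{itemize}
In each case we show that a fixed $\Xi$ imposes more independent affine conditions on $V$ than there are parameters in $\Xi$.

In (i), let $\deg\Xi=i\le j-1$. As $\Xi$ is singular and symmetric, $\Xi=fww^T$ with $f\in\C[\lam]$, $w\in\C[\lam]^2$ and $\deg f+2\deg w=i$. Up to scalar multiples these depend on $i+1$ parameters. The coefficients of $V\cdot\Xi$ in degrees $2j-1,\ldots,k+i$ are $i+3$ linear forms in $V$. They are independent, as one sees by taking $V$ to be a scalar polynomial times a constant $Y$ with $\deg(Y\cdot\Xi)=i$.

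In (ii), write $\Xi=f\Xi'$, where $f$ is monic of degree $e$, and $\Xi'$ has degree $i$ and entries without a common root. There are $e+3i+3$ parameters, and $e+i\le j-1$. Two generic linear combinations of the entries of $\Xi'$ are coprime and of degree $i$. By B\'ezout's identity and division with remainder, $V\mapsto V\cdot\Xi'$ maps onto the polynomials of degree at most $k+i$. So (ii) is either inconsistent or imposes $k+i+1>e+3i+3$ independent conditions. This proves the claim.

Choose such a $V$ with invertible leading coefficient, and make it monic by a constant congruence. The claim persists, with the right hand side of (ii) replaced by some $\kappa^2\ne0$. Put
$$P_\delta(\lam):=\delta^kV(\lam/\delta),\qquad K_\delta:=\kappa\delta^k\mat{0&1\\-1&0}.$$
Then $\det(P_\delta+K_\delta)=\det P_\delta+\kappa^2\delta^{2k}$.

If the assertion fails, then along a sequence $\delta\to0$ there are admissible $S_\delta$ with $\|S_\delta-P_\delta\|=o(\delta^{j+1})$. Congruence by the inverse square root of the leading coefficient makes $S_\delta$ monic and preserves this estimate. The two determinants are then equal. So $\Xi_\delta(\lam):=\delta^{-k}(S_\delta-P_\delta)(\delta\lam)$ satisfies
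\begin{equation}\label{quad}
2V\cdot\Xi_\delta+\Xi_\delta\cdot\Xi_\delta=\kappa^2.
\end{equation}
Its coefficient of degree $i$ is $o(\delta^{i-j})$. Hence $\Xi_\delta=\Theta_\delta+o(1)$ with $\deg\Theta_\delta<j$.

If a subsequence of $\Theta_\delta$ is bounded, a limit point is a nonzero solution of (ii). Otherwise let $\Xi$ be a limit point of $\Theta_\delta/\|\Theta_\delta\|$. Dividing (\ref{quad}) by $\|\Theta_\delta\|^2$ gives $\Xi\cdot\Xi=0$. The polynomial $\Theta_\delta\cdot\Theta_\delta$ has no terms of degree above $2j-2$. So, dividing the coefficients of (\ref{quad}) in those degrees by $\|\Theta_\delta\|$, we find that $\deg(V\cdot\Xi)\le2j-2$. Thus $\Xi$ solves (i). Both alternatives contradict the choice of $V$. \eop

To pass to matrices we use a companion form of block Kronecker type, as in~\cite{DPV}, and Arnold's transversality argument~\cite{arnold}.

\medskip\noindent{\bf Proof of Theorem~\ref{sharp}(b):} First let $n=2k$, and partition matrices into $2$-by-$2$ blocks. Let $M$ have identity blocks on the antidiagonal, and let $N\in\J$ have identity blocks on the superdiagonal. For a monic $P$ of degree $k$, define $\mathcal A(P):=N-H$ as follows. The block $H_{rs}$ vanishes unless $r\ge j+1\ge s$. For $0\le i<k$, the coefficient $P_i$ is divided equally among those of these positions for which $r-s=k-1-i$. Then $\mathcal A$ is affine and $\mathcal A(P^T)=\mathcal A(P)^\star$.

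The first $k-1$ block rows of $(\lam I-\mathcal A(P))x=0$ determine $x$ from $x_1$, with $x_s=\lam^{s-1}x_1$ for $s\le j+1$. Multiplying row $r$ by $\lam^{k-r}$ and summing over $r\ge j+1$ turns the last equation into $P(\lam)x_1=0$. Therefore $\det(\lam I-\mathcal A(P))=\det P(\lam)$ when $\det P$ has simple roots, and by continuity for every monic $P$.

The commutant of $N$ consists of the block upper triangular Toeplitz matrices. By duality, $[N,\C^{n\times n}]$ consists of the matrices whose blocks sum to zero along the diagonal and along each subdiagonal. It is thus a complement of the linear space $\mathcal H:=\{\mathcal A(P)-N\}$. Both spaces are invariant under $\star$, and so
$$\J=(\mathcal H\cap\J)\oplus[N,\LL].$$
Let $X$ range over a complement in $\LL$ of the matrices commuting with $N$, and let $P$ range over the monic symmetric polynomials. By the inverse function theorem, $(P,X)\mapsto e^{-X}\mathcal A(P)e^X$ is a diffeomorphism from a neighbourhood of $(\lam^kI,0)$ onto a neighbourhood of $N$ in $\J$. The first component $\mathcal P$ of its inverse is Lipschitz near $N$. It satisfies $\det\mathcal P(A)=\det(\lam I-A)$ and $\mathcal P(\mathcal A(P))=P$.

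Take $A_\delta:=\mathcal A(P_\delta)$ and $E_\delta:=\mathcal A(P_\delta+K_\delta)-A_\delta$. If some admissible $F$ had $\|F\|_F=o(\delta^{j+1})$ along a sequence, then $S:=\mathcal P(A_\delta+F)$ would contradict (a).

For $n>2k$, pass to symmetric matrices by (\ref{proto}) and use $A_\delta\oplus I$ and $E_\delta\oplus0$. Suppose that $A':=(A_\delta\oplus I)+F$ is symmetric and has the required spectrum, with $F$ small. The Riesz projection $\Pi$ of $A'$ for the disc $|\lam|<1/2$ is symmetric and equals $U_0U_0^T+O(\|F\|_F)$, where $U_0$ consists of the first $2k$ columns of $I$. Put $U:=\Pi U_0(U_0^T\Pi U_0)^{-1/2}$, so that $U^TU=I$. Then $U^TA'U=A_\delta+O(\|F\|_F)$ is symmetric and isospectral with $A_\delta+E_\delta$, and the case $n=2k$ applies. \eop

\section{Applications of the whole spectrum problem}
We begin with {\sc Problem~2}.

\begin{corollary}\label{joint}
For each $n$ there is $C_n$ such that, for all $A\in\J$, $p\le n$ and $\blam\in\C^p$ with $\eta(\blam,A)\le\|A\|_2$,
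$$\eta(\blam,A)\le\eta^\J(\blam,A)\le C_n\sqrt{\|A\|_2\,\eta(\blam,A)}.$$
If $p=n\ge4j+2$ with $j\ge1$, then no uniform bound $\eta^\J\le C\|A\|_2^{1-\alpha}\eta^\alpha$ holds in this range with $\alpha>\frac12+\frac1{4j+2}$.
\end{corollary}

\pf Take $M=I$ and $\|A\|_2=1$, and let $E$ attain $\eta:=\eta(\blam,A)$. Theorem~\ref{main}, applied to $\lam I-A$, gives a symmetric pencil $\lam W-A'$ with determinant $\det(\lam I-A-E)$, where $W=I+O(\sqrt\eta)$ and $A'=A+O(\sqrt\eta)$. If $\eta$ is below a threshold depending on $n$, take $A+F:=W^{-1/2}A'W^{-1/2}$. Otherwise let $A+F$ be the diagonal matrix of the eigenvalues of $A+E$. The last assertion follows from Theorem~\ref{sharp}(b). \eop

Many nearness problems ask for the closest matrix whose eigenvalues have a given property, such as stability, nilpotency or the presence of a multiple eigenvalue. Taking infima in Corollary~\ref{joint} treats all of them together.

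\begin{corollary}
Let $\mathcal X\subset\C^{n\times n}$ be any nonempty set defined by a condition on the characteristic polynomial. If $A\in\J$ and $\dist(A,\mathcal X)<\|A\|_2$, with distances in the Frobenius norm, then
$$\dist(A,\mathcal X\cap\J)\le C_n\sqrt{\|A\|_2\dist(A,\mathcal X)}.$$
\end{corollary}

\begin{remark}
Suppose that an unstructured solver, such as the QR algorithm, returns the spectrum of $A+E$ with $\|E\|_F\le c(n)\mathbf u\|A\|_2$, where $c$ is a polynomial and $\mathbf u$ is the unit roundoff. By Theorem~\ref{explicit}, a working precision of
$$2\log_2(1/\theta)+O(\log n+\log\log(1/\theta))$$
bits makes the output the exact spectrum of a matrix in $\J$ within $\theta\|A\|_2$ of $A$, for small $\theta$. By Theorem~\ref{sharp}, backward stability alone does not allow the factor $2$ to be replaced by a smaller number independent of $n$. This does not exclude better behaviour of a particular solver.
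\end{remark}

\subsection{Structured pseudospectra}
For $A\in\J$ and $1\le p\le n$, define the $p$-point pseudospectra
$$\Lambda^\J_{\ep,p}(A):=\{\blam\in\C^p:\eta^\J(\blam,A)\le\ep\},\qquad\Lambda_{\ep,p}(A):=\{\blam\in\C^p:\eta(\blam,A)\le\ep\}.$$
They record which eigenvalues can occur together under one perturbation. For $p=1$ the two sets coincide by~\cite[Theorem~4.4]{AA}; the optimal perturbation there has rank one, so the result holds for the Frobenius norm too. For every $p$ and $\ep\le\|A\|_2$, Corollary~\ref{joint} gives
$$\Lambda^\J_{\ep,p}(A)\subset\Lambda_{\ep,p}(A)\subset\Lambda^\J_{\ep',p}(A),\qquad\ep':=C_n\sqrt{\|A\|_2\,\ep}.$$
For $p=n\ge6$, the number $\ep'$ cannot be replaced by any constant multiple of $\ep$ that is independent of $A$.

\medskip\noindent{\bf Conclusion.} For complex symmetric matrices and matrix polynomials of fixed size and degree, a relative unstructured backward error $\ep\le1$ for the whole spectrum implies a structured backward error $O(\sqrt\ep)$, uniformly in the data (Theorem~\ref{main} and Corollary~\ref{joint}). For matrices and small errors the constant is polynomial in the size, up to a logarithmic factor in the error (Theorem~\ref{explicit}). No larger exponent holds for all sizes (Theorem~\ref{sharp}). We have not determined the exact exponent for each fixed size, and the proofs do not provide an efficient method for computing the structured perturbation.

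\end{document}
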